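# How conservative must a tractable robust counterpart be? Sums of convex costs with few uncertain parameters per term

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study robust optimization problems whose cost is a sum of terms, each convex in the decision, convex in the uncertain parameters, and dependent on at most $r$ of these parameters. The terms may share parameters in any pattern. We judge a conservative reformulation by its tightness factor, the inflation of the uncertainty set that suffices for the true worst-case cost to reach the reformulation's bound. For fixed $r$, we give convex reformulations of polynomial size whose factor is independent of the number of terms, the number of parameters and the shape of the costs. The factor is $(1+o(1))\sqrt{r/(2\ln r)}$ for the box, $(1+o(1))\sqrt r$ for the Euclidean ball, and $r+1/2$ for the budgeted set with an integer budget, where $o(1)\to0$ as $r\to\infty$. All three are asymptotically optimal, including the leading constant. For the box this assumes P ≠ NP, and for the other two sets it also assumes the Small-Set Expansion Hypothesis. For the budgeted set, the reformulation is the practicable robust counterpart of Delage, Gianoli and Sansò, applied to suitably chosen cost curves.

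**Key Words:** Robust optimization, convex uncertainty, tightness factor, semidefinite programming, hardness of approximation

## 1 Introduction

Many large planning models add up a great number of small nonlinear costs. Each cost is exposed to a few uncertain quantities, and each quantity may affect many costs. The delay on a communication link, for example, depends on the state of that link and of the routers at its ends. When the costs are convex in the uncertain quantities, finding the worst case means maximizing a convex function. This is NP-hard, so one minimizes a tractable upper bound instead.

Delage et al. (2015) proposed such a bound for decomposable costs. Their practicable robust counterpart (PRC) replaces each term by a mixture of a nominal curve and a pessimistic curve. They showed that it can be made conservative, and that under further conditions some choice of mixtures recovers an optimal decision. They did not obtain a way of finding that choice, or a bound on the loss incurred by a computable one. This paper determines how much conservatism tractability requires when each term involves few parameters.

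We consider

$$\min_{x\in\mathcal X}\;W(x;\mathcal U),\qquad W(x;\mathcal U):=\max_{\xi\in\mathcal U}H(x,\xi),\qquad H(x,\xi):=\sum_{i=1}^n h_i(x,\xi_{S_i}),\tag{1}$$

where $\mathcal X$ is convex, $\xi\in\mathbb R^m$ is the deviation from the nominal parameters, and $\xi_S$ lists the coordinates in $S$.

**Assumption 1** *Each $h_i$ is finite, convex in $x$ for fixed $\xi$, and convex in $\xi$ for fixed $x$. Each $S_i$ has at most $r$ elements, where $2\le r\le m$.*

By enlarging the sets $S_i$ and adding zero terms, we may assume that $|S_i|=r$ and that every parameter occurs in some term. Following the robust conic optimization literature (Ben-Tal et al. 2009), we call a convex function $R$ a *counterpart with tightness factor $\kappa$* if

$$W(x;\mathcal U)\le R(x)\le W(x;\kappa\,\mathcal U)\qquad\forall x\in\mathcal X.\tag{2}$$

A minimizer of $R$ is then protected against $\mathcal U$, at a cost no larger than that of the best decision protected against $\kappa\,\mathcal U$. Our counterparts are optimal values of explicit convex programs. These are built from linear constraints, semidefinite constraints and the functions $h_i(\cdot,v)$ at specified points $v$.

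**Theorem 1.1** *Fix $r\ge2$ and let Assumption 1 hold. For each set in the table, problem (1) has a counterpart of size polynomial in $n$ and $m$ with the tightness factor shown. The terms $o(1)$ depend only on $r$ and vanish as $r\to\infty$.*

| Uncertainty set | Factor attained | Lower bound |
|---|---|---|
| Box: $\lVert\xi\rVert_\infty\le1$ | $(1+o(1))\sqrt{r/(2\ln r)}$ | $\sqrt{r/(2\ln(2r+1))}$ |
| Ball: $\lVert\xi\rVert_2\le\Omega$ | $(1+o(1))\sqrt r$ | $\sqrt r$ |
| Budgeted set $\mathcal U(\Gamma)$: $\lVert\xi\rVert_\infty\le1$, $\lVert\xi\rVert_1\le\Gamma$, $\Gamma$ a positive integer | $r+\frac12$ | $r$ |

*No counterpart computable in polynomial time guarantees a constant factor strictly below the lower bound. This holds for the box if P ≠ NP, and for the other two sets if the Small-Set Expansion Hypothesis also holds.*

Beyond these thresholds, the paper makes three contributions.

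1. It gives the PRC a performance guarantee. With one pair of curves per *parameter*, the PRC attains the factor $r+1/2$. A larger formulation attains $r+1$ for the unit ball of every efficiently computable norm that is invariant under permutations and sign changes.
2. It proves a comparison inequality for random vectors (Proposition 3.3). Locally defined scenarios that are compatible with one positive semidefinite matrix are all dominated by a single global scenario, for every nonnegative convex cost vanishing at the origin.
3. It shows that for sums of maxima of biaffine functions over a box, the factor in the table is attained by a semidefinite program whose size is also polynomial in $r$.

Section 2 reviews earlier work. Section 3 presents the formulations and the propositions that together prove Theorem 1.1. Section 4 gives a routing example and Section 5 concludes. Longer proofs are in the appendices.

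**Remark 1** Both convexity in $\xi$ and the bound on $|S_i|$ matter. On the box, a constant tightness factor for bilinear terms $c_{jl}\xi_j\xi_l$ would approximate binary quadratic programming within a constant ratio. A constant factor for terms $\langle a_i,\xi\rangle^4$ with dense $a_i$ would do the same for the $\infty\to4$ matrix norm. Neither is possible unless NP has quasi-polynomial algorithms (Arora et al. 2005, Bhaskara and Vijayaraghavan 2011).

## 2 Related work

Costs that are concave in the parameters admit exact reformulations by Fenchel duality (Ben-Tal et al. 2015). For convex dependence, the classical guarantees use specific algebraic structure. Examples are the bound of Nesterov (1998) for convex quadratic forms on a box, the approximate S-lemma of Ben-Tal et al. (2002), and the matrix cube theorem of Ben-Tal and Nemirovski (2002). The last is closest in spirit to our result, since its factor depends only on the rank of the perturbations.

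A second line of work treats broader classes of functions. Bertsimas and Sim (2006) bound conic constraints one parameter at a time, as we do for general convex terms in Section 3.1. Gorissen and den Hertog (2013) bound the terms of a sum of maxima by affine or quadratic functions. Ardestani-Jaafari and Delage (2016) give linear and semidefinite approximations of such sums and identify cases in which they are exact. Roos et al. (2018) and Bertsimas et al. (2023) construct approximations of general convex constraints. Our box formulation combines quadratic bounds with Nesterov's relaxation, and what is new is its analysis. We know of no guarantee in these works that holds for arbitrary convex terms and depends on $r$ alone. For two-stage covering problems, Ben-Tal et al. (2020) and El Housni and Goyal (2021) obtain guarantees that grow with the problem dimensions.

The inner problem of (1) also contains constraint satisfaction. At the vertices of the box, $(z_1+\dots+z_r-r+1)_+$ is a conjunction of $r$ literals. The best achievable ratio *in objective value* for such problems grows like $2^r/r$ (Charikar et al. 2009, Chan 2016). Bakshi (2026) and Makarychev (2026) recently sharpened the rounding analysis. Those results do not give (2), where no loss in value is allowed. We borrow from this area the lifted semidefinite relaxation (Raghavendra 2008), Chan's hardness theorem, and the Small-Set Expansion Hypothesis of Raghavendra and Steurer (2010). Our reductions from that hypothesis are related to those of Barak et al. (2012) and Louis et al. (2013).

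Finally, van Handel (2025), building on work of Talagrand and J. Liu, proved that subgaussian vectors are dominated in the convex order by a constant multiple of a Gaussian vector. That theorem suggested the order $\sqrt{r/\ln r}$. We need a bounded dominating vector and the exact leading constant. We obtain them from Grothendieck's inequality and a truncated second-moment argument of the kind used for soft covering in information theory (Han and Verdú 1993).

## 3 Robust counterpart formulations and their tightness

We begin with the negative half of Theorem 1.1. Appendix A states the Small-Set Expansion Hypothesis and contains the proof.

**Proposition 3.1** *Fix $r\ge2$, one of the three types of uncertainty set, and $\kappa>0$ strictly below its lower bound in Theorem 1.1. There are constants $c_1>c_0\ge0$ such that it is NP-hard to distinguish*

$$\max_{\xi\in\mathcal U}H(\xi)\ge c_1\qquad\text{from}\qquad\max_{\xi\in\kappa\mathcal U}H(\xi)\le c_0 .$$

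*Here the terms of $H$ are nonnegative maxima of affine functions of at most $r$ parameters. For the ball and the budgeted set, the statement assumes the Small-Set Expansion Hypothesis.*

Evaluating any $R$ that satisfies (2) would distinguish the two cases. The obstruction also applies to algorithms that only return a decision.¹

### 3.1 Employing a budgeted uncertainty set

We first reassign the cost to the parameters. With $e_j$ the $j$-th unit vector, define

$$\phi_j(x,t):=\frac1r\sum_{i:\,j\in S_i}h_i(x,r\,t\,e_j).$$

**Proposition 3.2** *Let Assumption 1 hold, and let $\mathcal U$ be compact and invariant under sign changes of the coordinates. Then $\max_{v\in\mathcal U}\sum_j\phi_j(x,v_j)$ is a counterpart with tightness factor $r+1/2$.*

**Proof of Proposition 3.2:** The function is convex in $x$. Since $v_{S_i}$ is the average of the vectors $rv_je_j$ over $j\in S_i$, we have $H(x,v)\le\sum_j\phi_j(x,v_j)$. This gives the left inequality of (2).

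*Step 1.* Put $\kappa=r+1/2$. Let $\chi_1,\dots,\chi_m$ be independent signs with mean $1/\kappa$, so that $q:=\mathbb P(\chi_j=-1)=(2r-1)/(4r+2)$. Fix an $r$-set $S$. Choose $J$ uniformly among the $j\in S$ with $\chi_j=1$, or uniformly in $S$ if there is none.

By symmetry, $J$ is uniform on $S$. Also by symmetry, the vector $\mathbb E[\kappa\chi_S\mid J]$ has coordinate sum $r$, has equal entries outside position $J$, and has entry $\kappa(1-2q^r)$ at position $J$. This entry is at least $r$ exactly when $(4r+2)q^r\le1$. For $r=2,3,4$ the left side is at most $0.9$, $0.64$ and $0.42$ respectively. For $r\ge5$ it is at most $(4r+2)2^{-r}<1$.

It follows that $\mathbb E[\kappa\chi_S\mid J]=\mathbf 1+t(re_J-\mathbf 1)$ for some $t\ge1$. Equivalently,

$$re_J=t^{-1}\,\mathbb E[\kappa\chi_S\mid J]+(1-t^{-1})\,\mathbb E[\kappa\chi_S].$$

Jensen's inequality gives $\mathbb E f(re_J)\le\mathbb E f(\kappa\chi_S)$ for every convex $f$.

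*Step 2.* Fix $v\in\mathcal U$. Apply Step 1 to $f(z)=h_i(x,(v_jz_j)_{j\in S_i})$ and sum over $i$. We obtain

$$\sum_j\phi_j(x,v_j)\le\mathbb E\,H\big(x,\kappa(v_j\chi_j)_j\big)\le W(x;\kappa\,\mathcal U).\qquad\square$$

For an integer budget, the maximum in Proposition 3.2 is attained at a vector in $\{0,\pm1\}^m$ with at most $\Gamma$ nonzero entries. Linear programming duality then gives the following.

**Corollary 3.1** *Let Assumption 1 hold and let $\Gamma$ be a positive integer. Put $\hat f_j(x)=\phi_j(x,0)$ and $f_j^+(x)=\max\{\phi_j(x,1),\phi_j(x,-1)\}$. The optimal value of*

$$\begin{aligned}\underset{y,\;u\ge0}{\text{minimize}}\quad&\textstyle\sum_jy_j+\Gamma u\\ \text{subject to}\quad&y_j\ge\hat f_j(x),\quad y_j+u\ge f_j^+(x)\qquad\forall j\end{aligned}\tag{3}$$

*is a counterpart for $\mathcal U(\Gamma)$ with tightness factor $r+1/2$.*

Problem (3) is the budgeted PRC of Delage et al. (2015) for the curves $\hat f_j$ and $f_j^+$. It adds only $m+1$ variables to the nominal problem. Under the assumptions of Theorem 1.1, no polynomial-time method improves its factor by more than $1/2$.

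Nearly the same factor is available for all symmetric sets, as shown in Appendix B.

**Corollary 3.2** *Let Assumption 1 hold. Let $\mathcal U$ be the unit ball of an efficiently computable norm that is invariant under permutations and sign changes. Then there is a counterpart of size $n\,(mr)^{O(r)}$ with tightness factor $r+1$.*

### 3.2 Comparing local and global scenarios

The duals of the next two formulations give each term its own random scenario. We will replace these by a single random scenario shared by all terms. All random vectors below are bounded, and $\sigma$ denotes a vector of independent uniform signs.

**Definition 3.1** *Let $\mathcal K$ be the class of finite convex functions $k\ge0$ with $k(0)=0$. We write $X\lhd Z$ if $\mathbb Ek(X)\le\mathbb Ek(Z)$ for all $k\in\mathcal K$.*

Applying the same linear map to both sides preserves this relation. We will often use that $k(tz)\ge t\,k(z)$ for $k\in\mathcal K$ and $t\ge1$.

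**Lemma 3.1**

1. *Suppose $X^l\lhd Z^l_S$ and $Z^l\in a_l\,\mathcal U$ for $l=1,2$, where $a_l>0$. Put $a=a_1+a_2$, and let $Z$ be distributed as $(a/a_l)Z^l$ with probability $a_l/a$. Then $X^1+X^2\lhd Z_S$, $Z\in a\,\mathcal U$, and $\mathbb EZ=\mathbb EZ^1+\mathbb EZ^2$.*
2. *If every value $w$ of $X$ satisfies $\langle\theta,w\rangle\le\mathbb E\langle\theta,Z\rangle_+$ for all $\theta$, then $X\lhd Z$. In particular, $\|X\|_2\le\rho$ implies $X\lhd4\rho\,\sigma$.*
3. *Suppose $\mathbb EX^i=\mu_{S_i}$ and $X^i\lhd Z_{S_i}$ for $i=1,\dots,n$. If $Z\in a\,\mathcal U$ and $\mu-\mathbb EZ\in b\,\mathcal U$ with $a,b>0$, then $\sum_i\mathbb Eh_i(x,X^i)\le W(x;(a+b)\mathcal U)$.*

**Proof of Lemma 3.1:** Part 1 follows from $k(X^1+X^2)\le\sum_l(a_l/a)\,k((a/a_l)X^l)$.

For part 2, let $\theta$ be a subgradient of $k$ at $w$. The number $c=\langle\theta,w\rangle-k(w)$ is nonnegative because $k(0)=0$. Hence
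$$k(z)\ge(\langle\theta,z\rangle-c)_+\ge\langle\theta,z\rangle_+-c,$$
and so $\mathbb Ek(Z)\ge k(w)$. The special case follows from Khintchine's inequality, which gives $\mathbb E\langle\theta,\sigma\rangle_+\ge\|\theta\|_2/4$.

For part 3, use subgradients at the origin to write $h_i(x,v)=h_i(x,0)+\langle g_i,v\rangle+k_i(v)$ with $k_i\in\mathcal K$. Here and below, local vectors and matrices are padded with zeros before being added. Put $g=\sum_ig_i$, $\kappa=a+b$ and $\Delta=W(x;\kappa\,\mathcal U)-H(x,0)$. The scenarios $(\kappa/b)(\mu-\mathbb EZ)$ and $(\kappa/a)Z$ lie in $\kappa\,\mathcal U$, so

$$\frac b\kappa\Delta\ge\langle g,\mu-\mathbb EZ\rangle,\qquad\frac a\kappa\Delta\ge\langle g,\mathbb EZ\rangle+\sum_i\mathbb Ek_i(Z_{S_i}).$$

Adding these gives $\Delta\ge\langle g,\mu\rangle+\sum_i\mathbb Ek_i(X^i)$, which is the claim. $\square$

Part 2 shows that $\sigma$ dominates every vector of length at most $1/4$. The next lemma shows that it dominates vectors of length almost $\sqrt{2\ln r}$, provided that they are spread over many directions. Its proof is in Appendix C.

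**Lemma 3.2** *For every $\eta\in(0,1/2)$ there is $r_0$ such that the following holds for $r\ge r_0$. If a random vector $U\in\mathbb R^r$ satisfies*

$$\|U\|_2^2\le2(1-\eta)\ln r,\qquad\|U\|_\infty\le\frac2{\sqrt{\ln r}},\qquad\mathbb E\,UU^T\preceq\frac{2\ln^3r}{r}\,I,$$

*then $U\lhd(1+\eta)\sigma$.*

We can now prove the comparison inequality. We write $M_S$ for the principal submatrix of $M$ indexed by $S$.

**Proposition 3.3** *There are numbers $a_r\le4\sqrt r$ with $a_r=(1+o(1))\sqrt{r/(2\ln r)}$ that have the following property. For every $m\times m$ matrix $M\succeq0$ with diagonal entries at most one, there is a mean-zero random vector $Y\in[-1,1]^m$ such that*

$$X\lhd a_rY_S$$

*for every $r$-set $S$ and every random $X\in[-1,1]^S$ with $\mathbb EXX^T\preceq M_S$.*

**Proof of Proposition 3.3:** By Lemma 3.1(2), the choice $Y=\sigma$ gives the factor $4\sqrt r$. Now fix $\eta\in(0,1/2)$ and let $r$ be large.

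*Step 1: a correlated sign vector.* Grothendieck's inequality holds with a constant below 2 (Krivine 1977). Applied to Gram vectors of $M$, it states that for any $\theta^1,\dots,\theta^N\in\mathbb R^m$,

$$\sum_l\sqrt{(\theta^l)^TM\theta^l}\le2\max_{y\in\{\pm1\}^m}\sum_l|\langle\theta^l,y\rangle|.$$

By homogeneity and the minimax theorem, for any finite family of directions $\theta$ there is a random $\zeta\in\{\pm1\}^m$ with $\mathbb E|\langle\theta,\zeta\rangle|\ge\frac12\sqrt{\theta^TM\theta}$ on that family. The laws on $\{\pm1\}^m$ form a compact set, so one law works for all $\theta$. This is the usual Pietsch domination argument (Lindenstrauss and Pełczyński 1968). After multiplying $\zeta$ by an independent uniform sign, we have $\mathbb E\zeta=0$ and

$$\mathbb E\langle\theta,\zeta\rangle_+\ge\tfrac14\sqrt{\theta^TM\theta}\qquad\forall\theta.\tag{4}$$

*Step 2: large eigenvalues.* Let $P$ project $\mathbb R^S$ onto the eigenspaces of $M_S$ with eigenvalue greater than $\ln^2r$. Since $\|X\|_2\le\sqrt r$,

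$$|\langle\theta,PX\rangle|\le\sqrt r\,\|P\theta\|_2\le\frac{\sqrt r}{\ln r}\sqrt{\theta^TM_S\theta}.\tag{5}$$

By (4) and Lemma 3.1(2), $PX\lhd(4\sqrt r/\ln r)\,\zeta_S$.

*Step 3: small eigenvalues.* Put $\delta=\sqrt{2(1-\eta)(\ln r)/r}$ and $U=\delta(I-P)X$. Then $\|U\|_2^2\le\delta^2r$ and $\mathbb EUU^T\preceq\delta^2(\ln^2r)I$. Taking $\theta=e_j$ in (5) shows that, for large $r$,
$$\|U\|_\infty\le\delta\,(1+\sqrt r/\ln r)\le2/\sqrt{\ln r}.$$
Lemma 3.2 therefore gives $(I-P)X\lhd((1+\eta)/\delta)\,\sigma_S$.

By Lemma 3.1(1), a mixture $Y$ of $\zeta$ and $\sigma$ works with the factor $4\sqrt r/\ln r+(1+\eta)/\delta$. The mixture depends on neither $S$ nor $X$. Letting $\eta$ tend to zero slowly with $r$ completes the proof. $\square$

### 3.3 Employing a box

We bound each term by a convex quadratic function, and then bound the sum of these functions. For $V=\{-1,1\}$ or $V=[-1,1]$, consider

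$$\begin{aligned}\underset{c,g,Q,d}{\text{minimize}}\quad&\textstyle\sum_ic_i+\big\|\sum_ig_i\big\|_1+\sum_jd_j\\ \text{subject to}\quad&h_i(x,v)\le c_i+\langle g_i,v\rangle+v^TQ_iv\qquad\forall v\in V^{S_i},\ \forall i\\&Q_i\succeq0\quad\forall i,\qquad\textstyle\sum_iQ_i\preceq\operatorname{Diag}(d).\end{aligned}\tag{6}$$

**Proposition 3.4** *Under Assumption 1, and for either choice of $V$, the optimal value of (6) is a counterpart for $[-1,1]^m$ with tightness factor $a_r+1$.*

**Proof of Proposition 3.4:** The constraints are jointly convex in $x$ and the auxiliary variables, so the optimal value is convex in $x$. Summing them at a vertex $\xi$ of the box shows that $H(x,\xi)$ is at most the objective. The worst case is attained at a vertex, so the left inequality of (2) holds.

For the right inequality, eliminate $c$ and $d$. By semidefinite duality, the least value of $\sum_jd_j$ is the maximum of $\langle\sum_iQ_i,M\rangle$ over $M\succeq0$ with unit diagonal. The value of (6) is therefore

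$$\inf_{g,\;Q_i\succeq0}\ \max_{(X^i),\,\mu,\,M}\ \sum_i\Big(\mathbb Eh_i(x,X^i)+\langle g_i,\mu_{S_i}-\mathbb EX^i\rangle+\langle Q_i,M_{S_i}-\mathbb EX^i(X^i)^T\rangle\Big).$$

The maximum ranges over laws of $X^i$ on $V^{S_i}$, vectors $\mu\in[-1,1]^m$, and matrices $M$ as above. This domain is convex and compact, with the weak topology on laws. The expression is continuous and affine in each player's variables.

By the minimax theorem, the value equals $\sum_i\mathbb Eh_i(x,X^i)$ for some choice satisfying $\mathbb EX^i=\mu_{S_i}$ and $\mathbb EX^i(X^i)^T\preceq M_{S_i}$. Apply Proposition 3.3, and then Lemma 3.1(3) with $Z=a_rY$ and $b=1$. $\square$

With $V=\{-1,1\}$, problem (6) has $n2^r$ convex constraints besides the semidefinite ones. If the terms are maxima of biaffine functions, the choice $V=[-1,1]$ avoids this enumeration. By convex duality, the constraint for one piece $\langle\alpha(x),v\rangle+\alpha_0(x)$ holds exactly when some $z\in\mathbb R^{S_i}$ satisfies

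$$\begin{pmatrix}Q_i&\frac12(g_i-\alpha(x)-z)\\ \frac12(g_i-\alpha(x)-z)^T&c_i-\alpha_0(x)-\|z\|_1\end{pmatrix}\succeq0.$$

The size is then polynomial in $n$, $m$, $r$ and the number of pieces.

### 3.4 Employing a Euclidean ball

Rescale so that $\Omega=1$, and let $\varepsilon\le1/10$ be the reciprocal of a positive integer. We treat small and large coordinates of $\xi$ separately, with threshold $\tau=\varepsilon/\sqrt r$.

For the small coordinates, let $V\subset[-\tau,\tau]$ be a grid that contains $\pm\tau$, has mesh at most $2\varepsilon/\sqrt m$, and has at most $\sqrt m+2$ points. For $v\in V^S$, let $\iota(v)\in\{0,1\}^{S\times V}$ have a one in position $(j,t)$ exactly when $v_j=t$. Put $\beta=1+\varepsilon^2$, and let $R_0(x)$ be the optimal value of

$$\begin{aligned}\underset{y,\,Q,\;u\ge0}{\text{minimize}}\quad&\textstyle\sum_jy_j+\beta u\\ \text{subject to}\quad&h_i\big(x,v/(1-\varepsilon)\big)\le\iota(v)^TQ_i\,\iota(v)\qquad\forall v\in V^{S_i},\ \forall i\\&\textstyle\sum_iQ_i\preceq\operatorname{Diag}\big((y_j+ut^2)_{j\le m,\,t\in V}\big),\end{aligned}\tag{7}$$

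where $Q_i$ is symmetric and indexed by $S_i\times V$.

For the large coordinates, let $\mathcal N$ consist of the vectors in $\{0,\pm1\}^m$ with at most $\varepsilon^{-4}$ nonzero entries. Put $c=\max\{1,\varepsilon^3\sqrt r\}$.

**Proposition 3.5** *Under Assumption 1, the function*

$$R(x)=(1-\varepsilon)R_0(x)+\varepsilon\max_{w\in\mathcal N}H(x,cw/\varepsilon)$$

*is a counterpart for the unit ball with tightness factor*

$$\max\big\{\varepsilon^{-3},\ (1+C\sqrt\varepsilon)\sqrt r+C(1+a_r)/\varepsilon\big\},$$

*where $C$ is an absolute constant.*

The proof is in Appendix D. Since $a_r=o(\sqrt r)$, letting $\varepsilon$ tend to zero slowly with $r$ gives the factor $(1+o(1))\sqrt r$. The size is polynomial in $n$ and $m$ for each fixed $r$. Together with Propositions 3.1 and 3.4 and Corollary 3.1, this proves Theorem 1.1.

## 4 A network congestion example

In the routing model of Delage et al. (2015), a link $l$ with capacity $c_l$, flow $x_l\ge0$ and capacity loss $b_l$ has an M/M/1 congestion cost proportional to

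$$\frac{x_l}{c_l-x_l-b_l}.$$

We set this cost to $+\infty$ when the denominator is not positive. Their parameters belong to individual links. Suppose instead that $b_l$ is an affine function of three parameters, one for the link and one for each end router. A single degraded router then affects all its links, and $r=3$.

The cost is convex in $x_l$ and convex in these parameters. The proof of Proposition 3.2 uses only Jensen's inequality for finite averages, so it remains valid when costs take the value $+\infty$. The same is then true of Corollary 3.1.

In problem (3), the pessimistic curve of a router is one third of the total congestion on its links when its parameter equals $3$ or $-3$, whichever is worse. The worst-case congestion of the resulting routing over $\mathcal U(\Gamma)$ is at most the optimal worst-case congestion over $3.5\,\mathcal U(\Gamma)$. This holds for every topology and integer budget, and it is informative whenever some routing has finite cost throughout the inflated set. Under the complexity assumptions of Theorem 1.1, no polynomial-time method for general three-parameter terms can replace $3.5$ by a number below $3$.

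## 5 Conclusion

For sums of convex terms with at most $r$ parameters each, the conservatism needed for tractability is governed by $r$ and by the geometry of the uncertainty set. The box, the ball and the budgeted set have different thresholds, and we have identified their leading constants. On the budgeted set the PRC is already within $1/2$ of the best possible factor, while on the other two sets semidefinite constraints give much smaller factors for large $r$.

The lower bounds for the ball and the budgeted set rest on the Small-Set Expansion Hypothesis. The upper bounds for the box and the ball are sharp only asymptotically, and the ball formulation is too large for direct use. The exact thresholds for small $r$, and their dependence on $\Gamma/m$ between the sparse budgets of Appendix A and the box, remain open.

## Endnotes

1. Take $H$ from Proposition 3.1, put $t=(c_0+c_1)/2$, and use the cost $xH(\xi)+(1-x)t$ with $x\in[0,1]$. Suppose an algorithm returns $\hat x$ with $W(\hat x;\mathcal U)\le\min_xW(x;\kappa\,\mathcal U)+\epsilon$. In the first case of the proposition, $\hat x\le\epsilon/(c_1-t)$. In the second case, $H\ge0$ gives $\hat x\ge(t-c_0-\epsilon)/t$. For a small constant $\epsilon>0$, the decision reveals which case holds.

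## Appendix A Proof of Proposition 3.1

**The box.** We use the theorem of Chan (2016) in the form given by Martinsson (2024, Theorem 18). Let $K=2^p-1\ge3$. Let $\mathcal C\subset\{\pm1\}^K$ consist of the $K+1$ rows of the Sylvester–Hadamard matrix with its constant column deleted. An instance is an explicit distribution over $K$-tuples of signed variables. For every $\eta>0$, it is NP-hard to distinguish the following cases.

- Some $\pm1$ assignment puts the random tuple in $\mathcal C$ with probability at least $1-\eta$.
- Under every $\pm1$ assignment, the tuple is within total variation distance $\eta$ of uniform.

Choose $K$ with $r\le K<2r$, and define

$$k(z)=\max\Big\{0,\ \max_{w\in\mathcal C}\sum_{l\le r}w_lz_l\Big\}.$$

Let $H(\xi)$ be the expectation of $k$ at the first $r$ signed variables of the tuple. In the first case, $\max_{\mathcal U}H\ge(1-\eta)r$.

The function $k$ is at most $r$ on the cube. It is a maximum of at most $2r+1$ linear forms of Euclidean norm at most $\sqrt r$, so the standard subgaussian maximal inequality gives $\mathbb Ek(\sigma)\le\sqrt{2r\ln(2r+1)}$. Since $H$ is convex and positively homogeneous, in the second case

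$$\max_{\kappa\mathcal U}H\le\kappa\big(\sqrt{2r\ln(2r+1)}+\eta r\big).$$

If $\kappa<\sqrt{r/(2\ln(2r+1))}$, a small $\eta$ separates the two cases.

**Small-set expansion.** Consider a regular graph on $m$ vertices, possibly weighted. Let $e(A,B)$ be the probability that a random directed edge starts in $A$ and ends in $B$. The Small-Set Expansion Hypothesis (Raghavendra and Steurer 2010, Raghavendra et al. 2012) states that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish.

- YES: some set $A$ of size $\delta m$ has $e(A,A)\ge(1-\eta)\delta$.
- NO: every set $A$ of size $\delta m$ has $e(A,A)\le\eta\delta$.

We may assume $\delta m\ge2$. Draw a uniform vertex $v$ and then $r$ independent random neighbours $w_1,\dots,w_r$ of $v$. Each $w_l$ is uniform. In the YES case, a union bound shows that all $w_l$ lie in $A$ with probability at least $(1-r\eta)\delta$.

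Say that a *collision in $T$* occurs if $w_l\in T$ for at least two indices $l$.

*Claim.* For every positive integer $D$ and every $\eta'>0$, the following holds when $\eta$ is small enough. In the NO case, every $T$ with $|T|\le D\delta m$ has collision probability at most $\eta'\delta$.

To prove it, split $T$ into at most $3D$ parts of size at most $\delta m/2$. Any two parts lie in a set of size $\delta m$, so $e(T,T)\le9D^2\eta\delta$.

Now put $p(v)=\mathbb P(w_1\in T\mid v)$ and $T'=\{v:p(v)>1/D'\}$ for a positive integer $D'$. Markov's inequality gives $|T'|\le D'|T|$. Applying the previous bound to $T\cup T'$ yields

$$\mathbb P(w_1,w_2\in T)=\mathbb Ep^2\le\frac{\mathbb Ep}{D'}+e(T',T)\le\Big(\frac D{D'}+9D^2(D'+1)^2\eta\Big)\delta.$$

Choose $D'$ large and then $\eta$ small, and sum over pairs of indices. This proves the claim.

Below, there is one parameter per vertex and $\bar\xi=\frac1r\sum_l\xi_{w_l}$. Each expectation defining $H$ is an explicit sum of at most $m^r$ terms.

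**The budgeted set.** Let $\kappa<r$, fix a rational $t\in(\kappa/r,1)$, and set

$$\Gamma=\delta m,\qquad H(\xi)=\delta^{-1}\,\mathbb E(\bar\xi-t)_+ .$$

In the YES case, the indicator of $A$ gives $H\ge(1-t)(1-r\eta)$.

In the NO case, take $\xi\in\kappa\,\mathcal U(\Gamma)$. Put $s=t-\kappa/r$ and $T=\{j:\xi_j>s\}$, so that $|T|\le(\kappa/s)\delta m$. Without a collision in $T$ we have $\bar\xi\le\kappa/r+s=t$. We always have $\bar\xi\le\kappa$. The claim gives $H(\xi)\le\kappa\eta'$, and small $\eta'$ and $\eta$ separate the cases.

**The ball.** Let $\kappa<\sqrt r$, fix $s>0$ with $\kappa^2<r(1-2s)$, and set

$$\Omega^2=\delta m,\qquad H(\xi)=\delta^{-1}\,\mathbb E(2\bar\xi-1)_+ .$$

In the YES case, the indicator of $A$ gives $H\ge1-r\eta$.

In the NO case, take $\|\xi\|_2\le\kappa\Omega$, so that $\mathbb E\bar\xi^2\le\mathbb E\xi_{w_1}^2\le\kappa^2\delta$. The set $T=\{j:\xi_j>s\}$ has size at most $(\kappa/s)^2\delta m$. There are three possibilities.

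- If no $w_l$ lies in $T$, then $(2\bar\xi-1)_+=0$.
- If exactly one index $l$ has $w_l\in T$, then
$$(2\bar\xi-1)_+\le\big(2\xi_{w_l}/r-(1-2s)\big)_+\le\frac{\xi_{w_l}^2}{r^2(1-2s)}.$$
- Collisions contribute at most $2\kappa\delta\sqrt{\eta'}$ to the expectation, by the claim and the Cauchy–Schwarz inequality.

Summing over $l$ in the second case gives

$$H(\xi)\le\frac{\kappa^2}{r(1-2s)}+2\kappa\sqrt{\eta'}.$$

This is below $1-r\eta$ when $\eta'$ and $\eta$ are small. $\square$

## Appendix B Proof of Corollary 3.2

We enumerate sorted profiles, as in Andoni et al. (2017) and Chakrabarty and Swamy (2019). Rescale so that $\|e_1\|=1$, which gives $\|v\|_\infty\le\|v\|\le\|v\|_1$. Put $\varepsilon=1/(10r)$. Split $\{1,\dots,m\}$ into blocks that start at the indices $\lceil(1+\varepsilon)^l\rceil$, $l\ge0$.

Let $\mathcal W$ be the set of nonincreasing vectors that are constant on blocks, have entries of the form $(\varepsilon/m)(1+\varepsilon)^l$ with $l\ge0$, and have norm at most $(1+\varepsilon)^3$. There are $O(\varepsilon^{-1}\ln(m/\varepsilon))$ blocks and possible entries. Counting monotone sequences shows that $\mathcal W$ can be listed by testing $(mr)^{O(r)}$ candidates.

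Take $v\in\mathcal U$ with $v_1\ge\dots\ge v_m\ge0$. Let $v'$ replace each entry by the first entry of its block. The block containing $j$ starts at an index of at least $j/(1+\varepsilon)$. Hence for every $p$,

$$\sum_{j\le p}v'_j\le\int_0^pv_{\lceil t/(1+\varepsilon)\rceil}\,dt\le(1+\varepsilon)\sum_{j\le p}v_j.$$

Symmetric norms are monotone under weak majorization, so $\|v'\|\le1+\varepsilon$. Rounding $v'$ up to the allowed entries gives $w\ge v$ with $\|w\|\le(1+\varepsilon)^2+\varepsilon\le(1+\varepsilon)^3$. Thus $w\in\mathcal W$.

The function $F_j(x,t)=\max\{\phi_j(x,t),\phi_j(x,-t)\}$ is even and convex in $t$, so it is nondecreasing for $t\ge0$. Define

$$R(x)=\max_{w\in\mathcal W}\ \max_{\pi}\ \sum_jF_j(x,w_{\pi(j)}),$$

where $\pi$ ranges over permutations. This value lies between the maxima of $\sum_j\phi_j(x,v_j)$ over $\mathcal U$ and over $(1+\varepsilon)^3\mathcal U$. By Proposition 3.2, its tightness factor is at most $(1+\varepsilon)^3(r+1/2)\le r+1$.

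By assignment duality, the maximum over $\pi$ is the least value of $\sum_jy_j+\sum_lz_l$ subject to the $m^2$ convex constraints $y_j+z_l\ge F_j(x,w_l)$. This gives the stated size. $\square$

## Appendix C Proof of Lemma 3.2

All estimates depend only on $r$ and $\eta$, and $r$ is taken large.

*Step 1: truncated densities.* For a value $u$ of $U$, let $\nu_u$ be the law of independent signs with mean vector $u$. Its density with respect to the law of $\sigma$ is $L_u(y)=\prod_j(1+u_jy_j)$. Under $\nu_u$, the mean of $\ln L_u$ is

$$\sum_j\sum_{p\ge1}\frac{u_j^{2p}}{2p(2p-1)}\le\tfrac12\|u\|_2^2\,(1+\|u\|_\infty^2)\le(1-\eta)\ln r+4,$$

and its variance is at most $\sum_j\operatorname{artanh}^2u_j\le2\|u\|_2^2\le4\ln r$. Put $D=r^{1-\eta/2}$. Chebyshev's inequality gives

$$\nu_u(L_u>D)\le\ell:=\frac{4\ln r}{(\frac\eta2\ln r-4)^2}\longrightarrow0.$$

Let $K_u=L_u\mathbf 1\{L_u\le D\}$. Then $1-\ell\le\mathbb E_\sigma K_u\le1$. Moreover, $\mathbb E_\sigma K_uK_{u'}$ is at most $D$, and it is also at most $\prod_j(1+u_ju'_j)\le e^{\langle u,u'\rangle}$. Therefore

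$$\operatorname{Cov}_\sigma(K_u,K_{u'})\le A(u,u'):=e^{1/\ln r}-(1-\ell)^2+D\,\mathbf 1\{\langle u,u'\rangle>1/\ln r\}.$$

The kernel $A$ is symmetric and nonnegative. For each value $u$ we have $\mathbb E\langle u,U\rangle^2\le4(\ln^4r)/r$. By Markov's inequality,

$$\mathbb E\,A(u,U)\le\gamma:=e^{1/\ln r}-(1-\ell)^2+4r^{-\eta/2}\ln^6r\longrightarrow0.$$

Note that $\ell\le\gamma$.

*Step 2: an operator bound.* For $f\ge0$ on $\{\pm1\}^r$, put $Tf(u)=\mathbb E_\sigma[K_uf]$. Norms of functions are $L^2$ norms under the law of $\sigma$ or of $U$. We show that

$$\|Tf\|\le\mathbb Ef(\sigma)+\sqrt\gamma\,\|f\|.\tag{8}$$

Let $g=Tf\ge0$ and $\bar K(y)=\mathbb E[g(U)K_U(y)]$, so that $\mathbb E_\sigma\bar K\le\|g\|$. Let $U'$ be an independent copy of $U$. From $g(U)g(U')\le\frac12(g(U)^2+g(U')^2)$ we obtain

$$\operatorname{Var}_\sigma\bar K\le\mathbb E[g(U)g(U')A(U,U')]\le\gamma\|g\|^2.$$

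Hence $\|g\|^2=\mathbb E_\sigma[f\bar K]\le(\mathbb Ef(\sigma)+\sqrt\gamma\|f\|)\,\|g\|$, which proves (8).

*Step 3: truncating the cost.* Fix $k\in\mathcal K$. We must show that $\mathbb Ek(U/(1+\eta))\le\mathbb Ek(\sigma)$. If the right side is zero, then $k$ vanishes on the cube and the inequality holds. Otherwise, normalize so that $\mathbb Ek(\sigma)=1$. Put

$$s=\gamma^{1/4},\qquad f_0=k\,\mathbf 1\{k\le s^{-2}\},\qquad f_1=\sqrt k\,\mathbf 1\{k>s^{-2}\}.$$

We have $\mathbb Ef_0\le1$, $\|f_0\|\le1/s$, $\mathbb Ef_1\le s$ and $\|f_1\|\le1$. Thus (8) gives

$$\|Tf_0\|\le1+s,\qquad\|Tf_1\|\le2s.\tag{9}$$

For each $u$, put $\varphi=Tf_1(u)$ and $t=\max\{s^{-2},\varphi^2s^{-2}\}$. Let $G_u=\{y:L_u(y)\le D,\ k(y)\le t\}$. Since $f_1>\sqrt t$ wherever $k>t$,

$$\nu_u(G_u^c)\le\ell+\varphi/\sqrt t\le2s.$$

Let $z(u)$ be the mean of $\nu_u$ conditioned on $G_u$. The quantity $T(k\mathbf 1\{s^{-2}<k\le t\})(u)$ is zero if $t=s^{-2}$, and is otherwise at most $\sqrt t\,\varphi=\varphi^2/s$. Jensen's inequality gives

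$$(1-2s)\,k(z(u))\le Tf_0(u)+(Tf_1(u))^2/s.$$

Taking expectations and using (9), we obtain

$$\mathbb Ek(z(U))\le b:=\frac{1+5s}{1-2s}.$$

*Step 4: correcting the mean.* For a unit vector $\theta$, the variable $\langle\theta,y-u\rangle$ has mean zero and variance at most one under $\nu_u$. Its integral over $G_u$ is minus its integral over $G_u^c$. By the Cauchy–Schwarz inequality, this integral is at most $\sqrt{2s}$ in absolute value. Consequently

$$\|u-z(u)\|_2\le\rho:=\frac{\sqrt{2s}}{1-2s}.$$

Lemma 3.1(2) gives $\mathbb Ek\big((U-z(U))/(4\rho)\big)\le1$, and Step 3 gives $\mathbb Ek(z(U)/b)\le1$. By convexity, $\mathbb Ek(U/(b+4\rho))\le1$. The number $b+4\rho$ does not depend on $k$ or $U$ and tends to one. It is therefore at most $1+\eta$ for large $r$. $\square$

## Appendix D Proof of Proposition 3.5

*Step 1: conservativeness.* Convexity of $R$ follows as in Proposition 3.4. Let $\|\xi\|_2\le1$ and write $\xi=\xi'+\xi''$, where $\xi'$ keeps the coordinates of magnitude at most $\tau$. Then

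$$H(x,\xi)\le(1-\varepsilon)H\big(x,\xi'/(1-\varepsilon)\big)+\varepsilon H(x,\xi''/\varepsilon).$$

Round each coordinate of $\xi'$ at random to an adjacent grid point, preserving its mean. The result $\tilde\xi\in V^m$ has $\mathbb E\|\tilde\xi\|_2^2\le1+\varepsilon^2=\beta$. For any feasible point of (7),

$$H\big(x,\xi'/(1-\varepsilon)\big)\le\mathbb EH\big(x,\tilde\xi/(1-\varepsilon)\big)\le\sum_jy_j+u\,\mathbb E\|\tilde\xi\|_2^2\le\sum_jy_j+\beta u.$$

Also, $\|\xi''\|_\infty\le1\le c$ and $\|\xi''\|_1\le1/\tau\le c\,\varepsilon^{-4}$. Hence $\xi''$ lies in $c\,\mathcal U(\varepsilon^{-4})=c\operatorname{conv}\mathcal N$. These facts give $H(x,\xi)\le R(x)$.

*Step 2: duality.* Problem (7) is strictly feasible, as one sees by taking each $Q_i$ to be a large multiple of the identity and $y$ larger still. It is bounded below by Step 1. Semidefinite duality therefore provides random vectors $X^i\in V^{S_i}$ and a matrix $N\succeq0$, indexed by pairs $(j,t)$, such that

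$$R_0(x)=\sum_i\mathbb Eh_i\big(x,X^i/(1-\varepsilon)\big),\qquad N_{S_i\times V}=\mathbb E\,\iota(X^i)\iota(X^i)^T,\qquad\sum_{j,t}t^2N_{(j,t),(j,t)}\le\beta.$$

The diagonal of $N$ determines the law of $X^i_j$, so this law does not depend on $i$. Let $\mu_j$ be its mean and $\omega_j^2$ its second moment. Then $\|\mu\|_2^2\le\sum_j\omega_j^2\le\beta$.

Fix $i$, and write $X=X^i$ and $S=S_i$. Split $X=X'+X''$, where $X'_j=X_j\mathbf 1\{|X_j|\le\omega_j/\varepsilon\}$. We dominate each part by a vector whose law does not depend on $i$.

*Step 3: typical values.* We can write $X'_j=(\omega_j/\varepsilon)\psi_j(X_j)$ with functions $\psi_j:V\to[-1,1]$ that do not depend on $i$. The matrix

$$M_{jl}=\sum_{t,t'}\psi_j(t)\psi_l(t')N_{(j,t),(l,t')}$$

is positive semidefinite and has diagonal at most one. Its submatrix $M_S$ is the second-moment matrix of $(\psi_j(X_j))_{j\in S}$. Proposition 3.3 gives $X'\lhd Z^1_S$, where $Z^1_j=a_r\omega_jY_j/\varepsilon$. This vector has mean zero and $\|Z^1\|_2\le a_r\sqrt\beta/\varepsilon$.

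*Step 4: rare values.* Markov's inequality gives $\mathbb P(X''_j\ne0)\le\varepsilon^2$. Let $B_1,\dots,B_m$ be independent, where $B_j$ is distributed as $rX''_j$ with probability $1/r$ and is zero otherwise. Then

$$\mathbb P(B_j\ne0)\le\varepsilon^2/r,\qquad B_j^2\le\varepsilon^2r,\qquad\mathbb E\|B\|_2^2\le r\beta.$$

For every set $J$ of coordinates, $\operatorname{Var}\|B_J\|_2^2\le\sum_j\mathbb EB_j^4\le\varepsilon^2r^2\beta$. By Chebyshev's inequality,

$$\mathbb P\big(\|B_J\|_2^2>r(\beta+\sqrt\varepsilon)\big)\le2\varepsilon.\tag{10}$$

Let $G$ be the event $\|B\|_2^2\le r(\beta+\sqrt\varepsilon+\varepsilon^2)$. For $j\in S$, consider the event that $B_j$ is the only nonzero coordinate of $B_S$ and that $\|B_{S^c}\|_2^2\le r(\beta+\sqrt\varepsilon)$. These events are disjoint and contained in $G$. For $k\in\mathcal K$, independence, (10) and convexity give

$$\mathbb Ek(B_S\mathbf 1_G)\ge(1-\varepsilon^2)(1-2\varepsilon)\sum_{j\in S}\frac1r\,\mathbb Ek(rX''_je_j)\ge(1-3\varepsilon)\,\mathbb Ek(X'').$$

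Thus $X''\lhd Z^2_S$ for $Z^2=B\mathbf 1_G/(1-3\varepsilon)$, and $\|Z^2\|_2\le(1+O(\sqrt\varepsilon))\sqrt r$.

Since $\mathbb EB_j=\mathbb EX''_j$, we have $\|\mathbb EB\|_2\le\sqrt\beta$. By (10) and the Cauchy–Schwarz inequality, $\|\mathbb EB\mathbf 1_{G^c}\|_2\le\sqrt{2\varepsilon r\beta}$. Hence $\|\mu-\mathbb EZ^2\|_2=O(1+\sqrt{\varepsilon r})$.

*Step 5: combining the bounds.* Combine $Z^1$ and $Z^2$ by Lemma 3.1(1). Then apply Lemma 3.1(3) to the terms $h_i(x,\cdot/(1-\varepsilon))$. This shows that $R_0(x)$ is at most the worst-case cost over the ball of radius

$$(1+C\sqrt\varepsilon)\sqrt r+C(1+a_r)/\varepsilon$$

for an absolute constant $C$. Finally, every scenario $cw/\varepsilon$ with $w\in\mathcal N$ has norm at most $c\,\varepsilon^{-3}=\max\{\varepsilon^{-3},\sqrt r\}$. Both parts of $R$ therefore satisfy the right inequality of (2) with the stated factor. $\square$
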